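# Sharp Conditions for Global Convergence of Gauss-Newton in Planar Pose Graph Optimization with Isotropic Noise and Unwrapped Angles

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the undamped Gauss-Newton method for planar pose graph optimization, with isotropic position noise, fixed wraparound terms, and positions eliminated. Under two conditions, one on the geometry and one on the optimal residual, Carlone proved convergence from a finite ball around the optimum. We show that the same conditions give convergence from *every* initial guess, with the squared error at least halved at each step in the Laplacian norm. We then replace them by one weaker inequality, $\Gamma(\beta,\nu)<1$, between a coupling parameter and a node-wise residual parameter. This criterion allows edge-dependent weights, and every parameter pair with $\Gamma>1$ has a counterexample. For noiseless instances with edge-dependent weights, the exact threshold for Carlone's parameter $\beta_1$ is $1.735\ldots$ For uniform weights we also remove the residual condition: if $\beta_1$, with the anchor's edges counted, is below an explicit bound of order $1/\sqrt{\log n}$, the cost is strongly convex and convergence is global, however inconsistent the measurements are. This order is optimal.**

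## I. Introduction

Pose graph optimization estimates the poses of a robot from noisy measurements of some of their relative positions and orientations. It has been a standard formulation of Simultaneous Localization and Mapping (SLAM) since [12]. The cost is non-convex in general and is usually minimized by Gauss-Newton iterations, so one would like to know which initial guesses lead to the optimum.

**Related work.** Huang *et al.* [8] examined how far SLAM is from linear least squares. Wang *et al.* [15] reduced three-node and two-anchor graphs to a problem in one variable and bounded the number of its minima. Khosoussi *et al.* [10] turned the elimination of positions into a sparse solver. The multiples of $2\pi$ that make the orientation measurements linear are estimated in [2], [4]. Kong *et al.* [11] showed that, if angles are wrapped instead, local minima occur even with three poses and perfect data.

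A second line of work uses the chordal orientation cost. It has produced duality certificates [3] and exact relaxations [13]. Recently, Ding *et al.* [5] gave an a-priori noise bound under which a sublevel set of that cost contains a single local minimum. These results concern a different cost and do not give global convergence of Gauss-Newton.

The closest work is Carlone's [1], which applies the local theory of [6] to obtain a ball of convergence and a ball of uniqueness. That paper reports that its estimates are conservative and leaves tighter ones as future work. We know of no later improvement for this iteration on general graphs.

**Contribution.** We improve the main theorem of [1] in four ways.

1. Under its own hypotheses, both radii are infinite (Corollary 1).
2. Global convergence holds under a weaker condition, which allows edge-dependent weights (Theorem 2). In terms of its two parameters, the condition is exact except possibly on its boundary (Theorem 3).
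3. Uniqueness of the optimum on all of $\mathbb R^n$, and an explicit basin, need only a residual condition. The geometric condition of [1] is dropped (Theorem 2).
4. For uniform weights, a geometric condition alone gives global convergence. The residual condition of [1] is dropped at the price of a factor of order $\sqrt{\log n}$, which is necessary (Theorems 4 and 5).

**Remark.** As in [1], the wraparound terms are fixed, angles range over $\mathbb R$, and the position noise is isotropic and independent of the orientation noise. The sharpness statements are worst-case statements about convergence from every initial guess.

**Notation and Preliminaries.** The graph is connected. It has nodes $0,\dots,n$ and $m$ edges, which are distinct ordered pairs of distinct nodes. In a sum over edges we write $e=(j,k)$, with tail $j$ and head $k$. Node $0$ is the *anchor*. A vector $v\in\mathbb C^n$ is extended by $v_0=0$, and $\nabla_ev=v_k-v_j$. The reduced incidence matrix $A\in\mathbb R^{n\times m}$ is defined by $(A^\top v)_e=\nabla_ev$ and has full row rank.

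Following [3], we identify the plane with $\mathbb C$. Products and exponentials of vectors are taken entrywise, and $^{\mathsf H}$ is the conjugate transpose. For real vectors and $M\succeq0$ we write $\langle x,y\rangle_M=x^\top My$ and $\|x\|_M^2=x^\top Mx$. At $\xi=0$ the ratio $\sin\xi/\xi$ is read as $1$.

## II. Problem Formulation

Each edge carries a position measurement $\Delta_e\in\mathbb C$, an unwrapped orientation measurement $\delta_e\in\mathbb R$, and weights $\tau_e,\kappa_e>0$. The maximum likelihood positions $p\in\mathbb C^n$ and orientations $\theta\in\mathbb R^n$ minimize

$$\sum_e\tau_e|g_e(\theta)-\nabla_ep|^2+\kappa_e(\nabla_e\theta-\delta_e)^2,\qquad g_e(\theta)\doteq \mathrm e^{\mathrm i\theta_j}\Delta_e. \tag{1}$$

We call the weights *uniform* if $\tau_e=w_\Delta^2$ and $\kappa_e=w_\delta^2$ for all $e$. This is the case studied in [1].

Let $W=\operatorname{diag}(\sqrt{\tau_e})$ and $V=\operatorname{diag}(\sqrt{\kappa_e})$, and let $D$ be the orthogonal projector onto $\ker(AW)$. Minimizing (1) over $p$ leaves the position residual $\epsilon(\theta)=DWg(\theta)$ and the cost

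$$f(\theta)=\|r(\theta)\|^2,\qquad r(\theta)=\begin{bmatrix}\epsilon(\theta)\\ V(A^\top\theta-\delta)\end{bmatrix}. \tag{2}$$

The reduced Laplacian $L=AV^2A^\top$ is positive definite, and we denote its smallest eigenvalue by $\lambda$. Hence $f$ is coercive, and the Gauss-Newton map

$$T(\theta)=\arg\min_{\vartheta\in\mathbb R^n}\|r(\theta)+r'(\theta)(\vartheta-\theta)\|^2$$

is defined everywhere. Its fixed points are the stationary points of $f$. Gauss-Newton applied jointly in $(p,\theta)$ to the residuals in (1) gives the same orientation iterates, because $p$ enters them through a constant matrix.

Let $\mathrm{out}(j)$ be the set of edges with tail $j$, and put

$$d_j^2=\sum_{e\in\mathrm{out}(j)}\tau_e|\Delta_e|^2,\qquad d=\max_{1\le j\le n}d_j,\qquad \beta_1=\frac d{\sqrt\lambda}.$$

We assume $d>0$, since otherwise $f$ is quadratic.

Let $\Lambda(\theta)\in\mathbb C^{m\times n}$ have entry $\sqrt{\tau_e}\,g_e(\theta)$ in position $(e,j)$ when $e\in\mathrm{out}(j)$, and zeros elsewhere. Set $B(\theta)=D\Lambda(\theta)$. For every $x\in\mathbb R^n$ we have the exact identity

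$$\epsilon(\theta+x)=\epsilon(\theta)+B(\theta)(\mathrm e^{\mathrm ix}-1). \tag{3}$$

We call $s(\theta)=B(\theta)^{\mathsf H}\epsilon(\theta)$ the *stress*. The columns of $\Lambda$ have disjoint supports, and $D\epsilon=\epsilon$. Therefore

$$B^{\mathsf H}B\preceq\operatorname{diag}(d_j^2),\qquad s_j=\sum_{e\in\mathrm{out}(j)}\sqrt{\tau_e}\,\bar g_e\epsilon_e,\qquad |s_j|\le d_j\psi_j, \tag{4}$$

where $\psi_j^2=\sum_{e\in\mathrm{out}(j)}|\epsilon_e|^2$.

## III. Convergence Analysis

We first restate, in our notation, the result to be improved. It is used only for comparison.

**Theorem 1 (Theorem 3, [1]):** Let the weights be uniform, let $\theta^*$ minimize $f$, and put $\psi=\|r(\theta^*)\|$. Suppose that

$$\beta_1<1,\qquad \beta_2\doteq\frac{\sqrt2\,\psi d}{\lambda(1-\beta_1)^2}<1.$$

Then Gauss-Newton converges to $\theta^*$ from the Euclidean ball around $\theta^*$ of radius $\gamma=2(1-\beta_1)(1-\beta_2)/(3\beta_1)$. If $\beta_2<1/\sqrt2$, the solution is unique in the ball of radius $3\gamma$. □

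Our analysis uses two parameters. The first measures how strongly positions are coupled to orientations, and the second measures the stress.

**Definition 1:** A pair $(\beta,\nu)$, with $\beta>0$ and $\nu\ge0$, is *admissible* at a stationary point $\theta^*$ if some diagonal matrix $M$, with $0\preceq M\preceq L$, satisfies

$$B^{\mathsf H}B\preceq\beta^2M,\qquad |s_j|\le\nu M_{jj}\quad(j=1,\dots,n).$$

Here and in the rest of this section, $B$, $s$ and $\epsilon$ are evaluated at $\theta^*$.

By (4), the choice $M=\lambda I$ shows that $(\beta_1,\nu_1)$ is always admissible, where

$$\nu_1\doteq\frac{\|s\|_\infty}{\lambda}\le\frac{d\max_{j\ge1}\psi_j}{\lambda}\le\frac{d\,\|r(\theta^*)\|}{\lambda}. \tag{5}$$

To a pair $(\beta,\nu)$ we associate

$$F(\xi)=\frac{\sin\xi}{\xi}\Big(\nu+\beta^2\sin^2\frac\xi2\Big),\qquad \Gamma_X=\max_{0\le\xi\le X}F(\xi),\qquad \Gamma(\beta,\nu)=\Gamma_\pi. \tag{6}$$

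Note that $\Gamma_X\ge F(0)=\nu$. The argument has the following steps:

- Lemma 1 expands the cost exactly around a stationary point.
- Lemma 2 gives a family of inequalities, indexed by $\sigma$, for one Gauss-Newton step.
- Lemma 3 selects $\sigma$.
- Theorem 2 derives the convergence results, and Theorem 3 shows that they are sharp.

**Lemma 1:** Let $\theta^*$ be stationary. For all $v\in\mathbb C^n$ and $y\in\mathbb R^n$,

$$\|\epsilon+Bv\|^2+\|V(A^\top(\theta^*+y)-\delta)\|^2=f(\theta^*)+\|y\|_L^2+\|Bv\|^2+2\operatorname{Re}s^{\mathsf H}(v-\mathrm iy). \tag{7}$$

For $v=\mathrm e^{\mathrm iy}-1$, both sides equal $f(\theta^*+y)$.

*Proof.* The left side equals $f(\theta^*)+\|y\|_L^2+\|Bv\|^2+2\operatorname{Re}s^{\mathsf H}v+2\ell^\top y$, with $\ell=AV^2(A^\top\theta^*-\delta)$. By (3), it equals $f(\theta^*+y)$ when $v=\mathrm e^{\mathrm iy}-1$. The first-order term in $y$ must then vanish, so $\ell^\top y=-\operatorname{Re}s^{\mathsf H}(\mathrm iy)$ for all real $y$. □

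**Lemma 2:** Let $\theta^*$ be stationary, $x\in\mathbb R^n$, $u=\mathrm e^{\mathrm ix}$ and $y=T(\theta^*+x)-\theta^*$. For every real $\sigma$, the vector $z=y-(1-\sigma)x$ satisfies

$$\langle z,y\rangle_L\le\frac14\|B(u-1-\mathrm i\sigma xu)\|^2+\sum_j|s_j|\,|u_j-1|\,|z_j|. \tag{8}$$

*Proof.* By (3), $y$ minimizes (7) when $v$ is the linearization $v=u-1+\mathrm iu(y-x)$. The derivative in the direction $z$ therefore vanishes:

$$\langle z,y\rangle_L=-\operatorname{Re}\big[(B(\mathrm iuz))^{\mathsf H}Bv\big]-\operatorname{Re}s^{\mathsf H}\big(\mathrm i(u-1)z\big).$$

Any two vectors satisfy $-\operatorname{Re}a^{\mathsf H}b\le\frac14\|b-a\|^2$. With our choice of $z$ the unknown $y$ cancels from the difference, since $v-\mathrm iuz=u-1-\mathrm i\sigma xu$. □

**Lemma 3:** Let $\beta>0$, $\nu\ge0$ and $0<X\le\pi$. There is $\sigma\in[2/5,1]$ such that

$$\frac{\beta^2}4|\mathrm e^{\mathrm it}-1-\mathrm i\sigma t\mathrm e^{\mathrm it}|^2+\frac\nu2|\mathrm e^{\mathrm it}-1|^2\le\Big(\sigma\Gamma_X-\frac{\nu\sigma^2}2\Big)t^2 \tag{9}$$

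for $|t|\le2X$. If $X=\pi$, then (9) holds for all real $t$.

*Proof.* See Appendix I. □

We can now state the main result.

**Theorem 2:** Consider (2) with arbitrary positive weights. Let $\theta^*$ be a stationary point, let $(\beta,\nu)$ be admissible at $\theta^*$, and write $\Gamma=\Gamma(\beta,\nu)$.

**(a)** If $\nu<1$, then $\theta^*$ is the unique global minimizer, and $f(\theta)-f(\theta^*)\ge(1-\nu)\|\theta-\theta^*\|_L^2$ for all $\theta$.

**(b)** If $\Gamma<1$, then $\theta^*$ is the only stationary point, and Gauss-Newton converges to it from every initial guess. For all $\theta\in\mathbb R^n$,

$$\|T(\theta)-\theta^*\|_L^2\le\Big(1-\tfrac25(1-\Gamma)\Big)\|\theta-\theta^*\|_L^2.$$

**(c)** Suppose $\nu<1\le\Gamma$. Let $\xi_0$ be the smallest positive root of $F=1$, and put $\gamma_*=2\xi_0$. No other stationary point satisfies $\|\theta-\theta^*\|_\infty<\gamma_*$. Gauss-Newton converges to $\theta^*$ from every $\theta$ with $\sqrt R\,\|\theta-\theta^*\|_L<\gamma_*$, where $R=\max_j(L^{-1})_{jj}$.

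**(d)** If $\nu_1<1$, then for any value of $\beta_1$, Gauss-Newton converges to $\theta^*$ from every $\theta$ with $\|\theta-\theta^*\|<4\sqrt{1-\nu_1}/\beta_1$.

*Proof.* Write $x=\theta-\theta^*$, and define $u,y,z$ as in Lemma 2. We may assume $x\ne0$.

(a) Since $|\mathrm e^{\mathrm it}-1-\mathrm it|\le t^2/2$, Lemma 1 gives

$$f(\theta)-f(\theta^*)\ge\|x\|_L^2-\sum_j|s_j|x_j^2\ge(1-\nu)\|x\|_L^2.$$

(b), (c) Take $X\in(0,\pi]$ with $\Gamma_X<1$, so that $\nu<1$. Assume that $\|x\|_\infty\le2X$ or that $X=\pi$, and let $\sigma$ be given by Lemma 3. Insert the admissibility bounds in (8), use $|u_j-1||z_j|\le\frac12(|u_j-1|^2+z_j^2)$, and apply (9) to each coordinate. This gives

$$\langle z,y\rangle_L\le\Big(\sigma\Gamma_X-\frac{\nu\sigma^2}2\Big)\|x\|_M^2+\frac\nu2\|z\|_M^2.$$

Both coefficients are nonnegative, so we may replace $M$ by $L$. Substituting $z=y-(1-\sigma)x$ yields

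$$(2-\nu)\|y\|_L^2-2(1-\sigma)(1-\nu)\langle x,y\rangle_L\le\big(2\sigma\Gamma_X+\nu(1-2\sigma)\big)\|x\|_L^2.$$

Now $(1-\sigma)(1-\nu)\ge0$ and $2\langle x,y\rangle_L\le\|x\|_L^2+\|y\|_L^2$. Hence

$$\big(1+\sigma(1-\nu)\big)\big(\|y\|_L^2-\|x\|_L^2\big)\le-2\sigma(1-\Gamma_X)\|x\|_L^2.$$

The first factor lies in $[1,2]$ and $\sigma\ge2/5$, so

$$\|y\|_L^2\le\Big(1-\tfrac25(1-\Gamma_X)\Big)\|x\|_L^2. \tag{10}$$

Taking $X=\pi$ proves (b).

In case (c) we have $\Gamma_X<1$ for every $X<\xi_0$. If $\|x\|_\infty<\gamma_*$, then (10) with $X=\|x\|_\infty/2$ shows that $\theta$ is not a fixed point. By Cauchy-Schwarz, $\|x\|_\infty\le\sqrt R\,\|x\|_L$. So for an initial error $x^{(0)}$ in the stated ellipsoid, (10) applies by induction at every step, with the fixed value $X=\sqrt R\,\|x^{(0)}\|_L/2<\xi_0$.

(d) The function $q(t)=\mathrm e^{\mathrm it}-1-\mathrm it\mathrm e^{\mathrm it}$ has derivative $t\mathrm e^{\mathrm it}$, so $|q(t)|\le t^2/2$. Taking $\sigma=1$ in (8) gives

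$$\lambda\|y\|^2\le\frac{d^2}{16}\|x\|^4+\nu_1\lambda\|x\|\,\|y\|.$$

The ratio $\rho=\|y\|/\|x\|$ thus satisfies $\rho^2\le\nu_1\rho+\beta_1^2\|x\|^2/16$. In the stated ball, $c\doteq\nu_1+\beta_1^2\|x\|^2/16<1$. This forces $\rho<1$, and then $\rho^2\le c$. The value of $c$ decreases along the iteration, so the errors tend to zero. □

For $\nu=0$, which includes all noiseless instances, the condition $\Gamma<1$ reads $\beta<\beta_*$, where

$$\beta_*\doteq\Big(\max_{0\le\xi\le\pi}\frac{\sin\xi\,\sin^2(\xi/2)}{\xi}\Big)^{-1/2}=1.735\ldots$$

The maximum is attained at $\xi\approx1.803$. In general, $\Gamma\le\nu+\beta^2/\beta_*^2$.

When the parameters are small, the choice $\sigma=1$ gives a better rate.

**Lemma 4:** Let $\theta^*$ be stationary, with $\operatorname{diag}(|s_j|)\preceq\nu_0L$. For every $\theta\ne\theta^*$, the ratio $\rho=\|T(\theta)-\theta^*\|_L/\|\theta-\theta^*\|_L$ satisfies $\rho^2\le\nu_0\rho+\beta_1^2/2$. In particular, if $\nu_0+\beta_1^2/2<1$, then $\rho^2\le\nu_0+\beta_1^2/2$.

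*Proof.* We claim that $|q(t)|^2\le2t^2$. For $t^2\le8$ this follows from $|q(t)|\le t^2/2$. For $t^2\ge8$ we have $2+2\sqrt{1+t^2}\le t^2$, so

$$|q(t)|^2=t^2+2-2(t\sin t+\cos t)\le t^2+2+2\sqrt{1+t^2}\le2t^2.$$

Now (8) with $\sigma=1$, together with (4) and Cauchy-Schwarz, gives $\|y\|_L^2\le\frac12\beta_1^2\|x\|_L^2+\nu_0\|x\|_L\|y\|_L$. If $\nu_0+\beta_1^2/2<1$, this forces $\rho<1$, and the last claim follows. □

**Corollary 1:** Under the hypotheses $\beta_1<1$ and $\beta_2<1$ of Theorem 1, we have $\Gamma(\beta_1,\nu_1)<1$, and

$$\|T(\theta)-\theta^*\|_L^2\le\tfrac12\|\theta-\theta^*\|_L^2\qquad\text{for all }\theta\in\mathbb R^n.$$

*Proof.* By (5), $\nu_1\le\beta_2(1-\beta_1)^2/\sqrt2\le(1-\beta_1)/\sqrt2$. Hence $\Gamma\le\nu_1+\beta_1^2<1$. Lemma 4 with $\nu_0=\nu_1$ gives $\rho\le\nu_1+\beta_1/\sqrt2\le1/\sqrt2$. □

**Theorem 3 (Sharpness):** Let $\beta>0$, $\nu\ge0$ and $\xi\in(0,\pi)$ satisfy $F(\xi)>1$.

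**(a)** Some instance with unit weights has a stationary point $\theta^*$ at which $(\beta,\nu)$ is admissible, and a second stationary point at $\ell_\infty$ distance $2\xi$ from $\theta^*$.

**(b)** If $\nu=0$, some noiseless three-pose instance with edge-dependent weights has $\beta_1<\beta$ and a stationary point at Euclidean distance $2\sqrt2\,\xi$ from its optimum.

*Proof.* See Appendix II. □

**Remark 1:** Theorem 3 has the following consequences.

- No pair with $\Gamma>1$ guarantees convergence from every initial guess.
- If $\nu<1<\Gamma$, the concavity proved in Appendix I shows that $F>1$ immediately to the right of $\xi_0$. So the $\ell_\infty$ radius $\gamma_*$ in Theorem 2(c) cannot be increased.
- For noiseless instances with edge-dependent weights, $\beta_*$ is the exact threshold for $\beta_1$. For $\nu=0$ we have $\xi_0\sim2/\beta$ as $\beta\to\infty$. In that class, the radius in Theorem 2(d) is therefore optimal up to a factor $\sqrt2+o(1)$.

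**Remark 2:** For noiseless instances with *uniform* weights, we do not determine the best threshold for the particular parameter $\beta_1$. It lies between $\beta_*$ and $\sqrt{3\pi}\approx3.07$. For the upper bound, take $n=1$, unit weights, $\delta=0$ and $\Delta_{01}=-\Delta_{10}=\sqrt{6\pi}$. Then $\beta_1^2=3\pi$, and $f(\theta)=2\theta^2+6\pi(1-\cos\theta)$ has a local minimum at $3\pi/2$.

## IV. Relevance in Practical Applications

### A. Influence of measurement errors

The condition $\beta_2<1$ involves $\psi$, which accumulates the position and orientation residuals of the whole graph. By (5), $\nu_1$ is controlled by the position residuals leaving one node at a time. If $\psi_j\le\varepsilon d$ at every node, then $\nu_1\le\varepsilon\beta_1^2$. Global convergence then follows from $\beta_1^2(\varepsilon+\beta_*^{-2})<1$, with no further dependence on the size of the graph.

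**Practical use.** Theorem 2 assumes only that $\theta^*$ is stationary. Computing $\nu_1$ at a stationary point therefore provides a test. The inequality $\nu_1<1$ certifies global optimality, and $\Gamma(\beta_1,\nu_1)<1$ certifies that every initial guess gives the same answer. For fixed $(\beta,\nu)$, the search for a better $M$ is a semidefinite feasibility problem.

### B. Influence of inter-nodal distances

Short measured distances limit the stress even when the measurements are grossly inconsistent. Here the edges leaving the anchor must also be counted, so we define

$$\bar d=\max_{0\le j\le n}d_j,\qquad \bar\beta=\frac{\bar d}{\sqrt\lambda}\ \ge\ \beta_1.$$

**Lemma 5:** For uniform weights and every $\theta\in\mathbb R^n$,

$$\operatorname{diag}(|s_j(\theta)|)\preceq\bar\beta^2\big(4.5\ln(n+1)+10\big)L.$$

*Proof.* See Appendix III. □

**Theorem 4:** Let the weights be uniform, and suppose that

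$$\beta_3\doteq\bar\beta^2\big(4.5\ln(n+1)+10.5\big)<1.$$

Then $\nabla^2f\succeq2(1-\beta_3)L$ on $\mathbb R^n$. The unique minimizer $\theta^*$ satisfies $\|T(\theta)-\theta^*\|_L^2\le\beta_3\|\theta-\theta^*\|_L^2$ for all $\theta$. No bound on the residual is needed.

*Proof.* Expanding (3) to second order gives, for real $z$,

$$\tfrac12z^\top\nabla^2f(\theta)z=\|z\|_L^2+\|B(\theta)z\|^2-\sum_j\operatorname{Re}s_j(\theta)\,z_j^2.$$

Lemma 5 yields the Hessian bound. It also lets us apply Lemma 4 at $\theta^*$, with $\nu_0+\beta_1^2/2\le\beta_3$. □

**Practical use.** The number $\beta_3$ depends only on the graph, the weights and the measured lengths, so it is known before solving. Carlone [1] proposed to improve convergence by scaling down the position measurements, or the weight $w_\Delta$. Theorem 4 makes this quantitative: any scale factor below $\beta_3^{-1/2}$ gives a strongly convex problem on which Gauss-Newton converges globally.

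### C. Influence of graph structure

The logarithm in Theorem 4 cannot be removed. A branching graph can concentrate many small inconsistencies on a single edge while $\lambda$ stays bounded away from zero.

**Theorem 5:** Let $K\ge1$ and $n=2^{K+1}-1$. For every prescribed value $\bar\beta\ge\sqrt{35/K}$, there is an instance with unit weights, $n+1$ nodes and at least two global minimizers.

*Proof.* Arrange nodes $1,\dots,n$ in a complete binary tree with depths $0,\dots,K$. Direct an edge from each child to its parent, and one from the root to the anchor, all with the real measurement $d>0$. Direct an edge with measurement $0$ from the anchor to each leaf. Set $\delta=0$, and choose $d$ so that $d^2=\lambda\bar\beta^2$.

Let $\phi$ equal $2^{-l/2}$ at depth $l$. The ratio $(L\phi)_j/\phi_j$ is $3-\sqrt2$ at the root, $2-\sqrt2$ at the leaves, and $3-2\sqrt2$ elsewhere. By Perron-Frobenius, $\lambda$ has a nonnegative eigenvector, and pairing it with $L\phi$ gives $\lambda\ge3-2\sqrt2$. Thus $Kd^2\ge35(3-2\sqrt2)>6$.

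Group the edges into $K+2$ layers: those leaving depth $l$, for $l=0,\dots,K$, and those leaving the anchor. Let $\chi_e$ be the reciprocal of the size of the layer of $e$. Then $A\chi=0$, and both $\|\chi\|^2$ and the sum of the layer values of $\chi$ equal $\sum_{l=0}^K2^{-l}+2^{-K}=2$.

A vector that is constant on layers, with layer values summing to zero, equals $A^\top p$ for some $p$ depending only on depth. Hence, if $g$ is constant on layers with values summing to $S$, then $Dg=S\chi/2$ and $\|Dg\|^2=|S|^2/2$.

Give the root the orientation $t$, and all other nodes the orientation $0$. The cost is

$$3t^2+\frac{d^2}2|K+\mathrm e^{\mathrm it}|^2=f(0)+3t^2-Kd^2(1-\cos t).$$

Since $Kd^2>6$, the point $0$ is not a minimizer. The data are real and $\delta=0$, so $f(-\theta)=f(\theta)$. Global minimizers therefore come in distinct pairs $\pm\theta^*$. □

## V. Numerical Comparison

We ran no new experiments. Table I evaluates our bounds from the values of $\beta_1$ and $\beta_2$ reported in [1] for six instances of the Intel dataset, with allowance for their rounding. It uses $\nu_1\le\beta_2/\sqrt2$. The last column assumes $n<10^4$ and $d_0\le d$. A value below $1$ in either of the last two columns gives global convergence.

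| ($w_\delta/w_\Delta$, scale) | $\beta_1$ | $\beta_2$ | $\gamma$ in [1] | bound on $\nu_1+\beta_1^2/2$ | bound on $\beta_3$ |
|---|---|---|---|---|---|
| $(10^4,1)$ | $0.12$ | $15.5$ | none | inconclusive | $0.82$ |
| $(10^4,0.1)$, $(10^5,1)$ | $0.012$ | $1.2$ | none | $0.89$ | $8.2\cdot10^{-3}$ |
| $(10^4,0.01)$, $(10^5,0.1)$ | $0.0012$ | $0.12$ | $\approx495$ | $0.089$ | $8.2\cdot10^{-5}$ |
| $(10^5,0.01)$ | $0.00012$ | $0.012$ | $5577$ | $0.0089$ | $8.2\cdot10^{-7}$ |

TABLE I. The instances of [1, Table I] under the present results.

Theorem 1 gives a finite radius for three of the six instances. Lemma 4 gives an infinite radius for five, and Theorem 4 does so for all six under the stated assumptions. The experiments in [1] also show convergence for much larger $\beta_1$, and the choice $M=\lambda I$ does not explain those cases.

## VI. Conclusion

For planar pose graphs with isotropic noise and unwrapped angles, the inequality $\Gamma(\beta,\nu)<1$ guarantees that Gauss-Newton converges from every initial guess, and no pair with $\Gamma>1$ does. The conditions of [1] lie inside this region. For uniform weights, a bound of order $1/\sqrt{\log n}$ on $\bar\beta$ makes any residual condition unnecessary, and this order is optimal. We have not treated the boundary $\Gamma=1$, convergence from almost every initial guess, or anisotropic covariances. The constant in Remark 2 also remains open.

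## Appendix I

We prove Lemma 3. Put $t=2\xi$. Both sides of (9) are even in $t$, so we take $\xi\ge0$. Define

$$h(\xi)=\frac{\sin^2\xi}{\xi^2},\qquad G(\xi)=\frac{\sin\xi\cos\xi}{\xi},\qquad \alpha=\nu+\frac{\beta^2}2.$$

Then $|\mathrm e^{\mathrm it}-1|^2=t^2h$ and $|\mathrm e^{\mathrm it}-1-\mathrm i\sigma t\mathrm e^{\mathrm it}|^2=t^2(h-2\sigma G+\sigma^2)$. For $\sigma>0$, inequality (9) therefore follows from

$$F_\sigma\doteq\frac\alpha2\Big(\frac h\sigma+\sigma\Big)-\frac{\beta^2}2G\le\Gamma_X. \tag{11}$$

On $[0,\pi]$ we also have $F=\alpha\sqrt h-\frac{\beta^2}2G$.

*Choice of $\sigma$.* Let $\xi_*$ maximize $F$ on $[0,X]$, and set $\sigma=\sin\xi_*/\xi_*$. The derivative of $\sin\xi\sin^2(\xi/2)$ is $\sin(3\xi/2)\sin(\xi/2)$, so $F$ is strictly decreasing on $[2\pi/3,\pi]$. Hence $\xi_*\le2\pi/3$, and $1\ge\sigma\ge3\sqrt3/(4\pi)>2/5$.

*The range $0\le\xi\le X$.* On $[0,\pi]$ the function $h$ decreases strictly from $1$ to $0$, so it can serve as the variable. Direct differentiation gives

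$$\frac{dG}{dh}=\frac12\Big(\xi\cot\xi+\frac{\xi^2}{1-\xi\cot\xi}\Big),$$

with limit $2$ at $\xi=0$. The first term decreases on $(0,\pi)$. So does the second, because the partial fraction expansion of the cotangent gives

$$\frac{1-\xi\cot\xi}{\xi^2}=\sum_{l\ge1}\frac2{l^2\pi^2-\xi^2}.$$

Thus $dG/dh$ increases with $h$, and $G$ is convex in $h$. It follows that $F$ and $F_\sigma$ are concave in $h$ on $[0,1]$, and continuously differentiable on $(0,1]$.

At $h=\sigma^2$, the functions $F$ and $F_\sigma$ have the same value and the same derivative. This point maximizes $F$ on $[h(X),1]$, so it satisfies the first-order condition for maximizing $F_\sigma$ on that interval. By concavity it maximizes $F_\sigma$ there, with value $\Gamma_X$. This proves (11) for $\xi\le X$.

*The range $\xi>\pi$, when $X=\pi$.* Since $h(\xi)\le\pi^{-2}<h(\pi/2)$, there is $\xi'\in(\pi/2,\pi]$ with $h(\xi')=h(\xi)$. Then $\sin^2\xi=\xi^2h\ge\sin^2\xi'$, so $|\cos\xi|\le|\cos\xi'|$. Consequently

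$$G(\xi)\ge-\sqrt h\,|\cos\xi'|=G(\xi'),$$

and $F_\sigma(\xi)\le F_\sigma(\xi')\le\Gamma_\pi$. □

## Appendix II

We prove Theorem 3 by building a function of two variables and then realizing it with pose graphs.

*The model function.* Choose an integer $N\ge2$ large enough that $\eta\doteq(1+1/N)/F(\xi)$ satisfies $\eta(1+1/N)<1$. Put

$$c_1=\bar c_2=\sqrt\eta\,\beta\,\mathrm e^{-3\mathrm i\xi/2},\qquad \mu_1=\bar\mu_2=2\eta\nu\,\mathrm e^{\mathrm i\xi}.$$

With $u_j=\mathrm e^{\mathrm ix_j}$ and $Z=c_1(u_1-1)+c_2(u_2-1)$, define

$$\Phi(x_1,x_2)=2x_1^2+2x_2^2+\frac{(x_1-x_2)^2}N+|Z|^2+2\operatorname{Re}\sum_{j=1}^2\bar\mu_j(u_j-1-\mathrm ix_j).$$

At the point $(2\xi,-2\xi)$ we have $u_1-1=2\mathrm i\sin\xi\,\mathrm e^{\mathrm i\xi}$ and $u_2=\bar u_1$. Hence

$$Z=4\sqrt\eta\,\beta\sin\xi\sin\tfrac\xi2,\qquad \operatorname{Re}(\mathrm ic_1u_1)=-\sqrt\eta\,\beta\sin\tfrac\xi2,\qquad \operatorname{Re}\big(\mathrm i\bar\mu_1(u_1-1)\big)=-4\eta\nu\sin\xi.$$

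The last two quantities change sign when the index $1$ is replaced by $2$. Therefore

$$\tfrac12\partial_1\Phi=-\tfrac12\partial_2\Phi=4\xi\big(1+1/N-\eta F(\xi)\big)=0,$$

and $(2\xi,-2\xi)$ is stationary for $\Phi$.

*Proof of (a).* Use unit weights. For $j=1,2$, include the edge $(0,j)$ with measurement $a_j$ and the edge $(j,0)$ with measurement $b_j$. Join nodes $1$ and $2$ by a path of $N$ edges through new nodes. Its two end edges leave nodes $1$ and $2$ and have measurements $\ell_1$ and $\ell_2$. Its other edges have measurement $0$.

For arbitrary complex $u_j$,

$$|p_j-a_j|^2+|p_j+b_ju_j|^2=2\Big|p_j-\frac{a_j-b_ju_j}2\Big|^2+\frac12|a_j+b_ju_j|^2.$$

The terms that contain positions now form one loop, whose reciprocal weights sum to $\frac12+N+\frac12$. Minimizing over the positions gives

$$\frac12\sum_{j=1}^2|a_j+b_ju_j|^2+\frac1{N+1}\Big|\frac{a_1-a_2}2+\Big(\ell_1-\frac{b_1}2\Big)u_1-\Big(\ell_2-\frac{b_2}2\Big)u_2\Big|^2. \tag{12}$$

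Choose $a_1,a_2$ of large modulus with $a_1-a_2=-2\sqrt{N+1}\,(c_1+c_2)$, and set

$$b_j=\frac{2\bar\mu_j}{\bar a_j},\qquad \ell_1=\frac{b_1}2+\sqrt{N+1}\,c_1,\qquad \ell_2=\frac{b_2}2-\sqrt{N+1}\,c_2.$$

The second term of (12) becomes $|Z|^2$. With $u=1+v$, expression (12) equals $\|\epsilon+Bv\|^2$ at $\theta^*=0$, so we can read off

$$\|Bv\|^2=|c_1v_1+c_2v_2|^2+\frac12\sum_{j=1}^2|b_j|^2|v_j|^2,\qquad s_j=\mu_j+\frac12|b_j|^2\quad(j=1,2).$$

The stress is zero at the new nodes. Since $A$ has full row rank, we can choose $\delta$ so that $\theta^*=0$ is stationary.

Let $M$ have diagonal entry $2$ at nodes $1$ and $2$, and $0$ elsewhere. Then $M\preceq L$. We have $|c_1|^2+|c_2|^2=2\eta\beta^2$ and $|\mu_j|=2\eta\nu$, with $\eta<1$. Moreover, $b_j\to0$ as $|a_j|\to\infty$, and $b_j=0$ if $\nu=0$. Hence $(\beta,\nu)$ is admissible once the $|a_j|$ are large enough.

In the expansion of Lemma 1 the terms in $|b_j|^2$ cancel, because $\frac12|u_j-1|^2+\operatorname{Re}(u_j-1)=0$ when $|u_j|=1$. The orientations of the new nodes appear only in $\|x\|_L^2$, and their partial derivatives vanish when they interpolate $x_1$ and $x_2$ linearly. For such $x$ we have $f(x)-f(0)=\Phi(x_1,x_2)$. The linear interpolant of $(2\xi,-2\xi)$ is therefore stationary for $f$, and its $\ell_\infty$ norm is $2\xi$.

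*Proof of (b).* Here $\mu_1=\mu_2=0$. Take the edges $(0,1)$, $(1,2)$ and $(2,0)$, with $\delta=0$ and

$$\kappa_{01}=\kappa_{20}=2,\quad \kappa_{12}=1/N,\qquad \tau_{01}=N,\quad \tau_{12}=\tau_{20}=1,$$

$$\Delta_{12}=\sqrt{2+1/N}\,c_1,\qquad \Delta_{20}=\sqrt{2+1/N}\,c_2,\qquad \Delta_{01}=-\Delta_{12}-\Delta_{20}.$$

The position cost is $|\Delta_{01}+\Delta_{12}u_1+\Delta_{20}u_2|^2/(2+1/N)=|Z|^2$. Thus $f=\Phi$ and $f(0)=0$. Finally $\lambda=2$, so $\beta_1^2=(1+\frac1{2N})\eta\beta^2<\beta^2$. □

## Appendix III

We prove Lemma 5. The first step adapts Stampacchia's level-set method [14], and a related argument for electrical flows appears in [9]. The second step is a discrete form of the Caccioppoli inequality of elliptic theory (see [7]).

Dividing the cost by $w_\delta^2$ and rescaling lengths changes neither $\bar\beta$ nor the claim, so we assume unit weights. The anchor has degree at most $2n$. Testing $L$ on the all-ones vector gives $\lambda\le2$, and hence

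$$|g_e|\le\bar d\le\sqrt2\,\bar\beta.$$

Fix $\theta$ and let $p$ be the optimal positions. Then $\epsilon_e=g_e-\nabla_ep$ and $A\epsilon=0$. Since $A$ is real,

$$\sum_e\epsilon_e\nabla_e\zeta=\sum_e\bar\epsilon_e\nabla_e\zeta=0\qquad\text{for all }\zeta\in\mathbb C^n. \tag{13}$$

*Step 1: the positions satisfy $\|p\|_\infty\le\varrho\doteq\bar\beta\,(2\ln(n+1)+4)$.*

Fix a complex number $\omega$ of modulus one, and put $P=\operatorname{Re}(\omega p)$. Let $\mathcal N(h)$ count the nodes $j\in\{0,\dots,n\}$ with $P_j>h$. For $h\ge0$ set $v=\max(P-h,0)$, which vanishes at the anchor. By (13), the numbers

$$J_e=\big(\nabla_eP-\operatorname{Re}(\omega g_e)\big)\nabla_ev$$

sum to zero. We bound them from below in two cases.

- Suppose $P_j>h-\bar d$. Since $v$ is a nondecreasing 1-Lipschitz function of $P$, we have $J_e\ge(\nabla_ev)^2-|g_e|\,|\nabla_ev|$.
- Suppose $P_j\le h-\bar d$. Then $\nabla_ev=v_k$. If $v_k>0$, then $\nabla_eP\ge v_k+\bar d$. So $J_e\ge(\nabla_ev)^2$, whether or not $v_k$ vanishes.

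The edges in the first case satisfy $\sum|g_e|^2\le\bar d^{\,2}\mathcal N(h-\bar d)$. Summing over all edges and applying Cauchy-Schwarz gives $\|v\|_L^2\le\bar d^{\,2}\mathcal N(h-\bar d)$. Therefore

$$16\bar\beta^2\mathcal N(h+4\bar\beta)\le\|v\|^2\le\bar\beta^2\mathcal N(h-\bar d).$$

Starting from the level $-\bar d$, each increase of the level by $\bar d+4\bar\beta$ thus divides $\mathcal N$ by at least $16$. After $\lfloor\log_{16}(n+1)\rfloor+1$ increases, no node remains. Hence

$$\max_jP_j\le4\bar\beta+(4+\sqrt2)\,\bar\beta\,\frac{\ln(n+1)}{\ln16}\le\varrho.$$

Since $\omega$ was arbitrary, $\|p\|_\infty\le\varrho$.

*Step 2: a weighted bound on the residual.*

Let $\phi\in\mathbb R^n$ satisfy $\|\phi\|_L=1$, and put $E^2=\sum_e\phi_j^2|\epsilon_e|^2$. We have

$$\sum_e\phi_j^2|g_e|^2\le\bar d^{\,2}\|\phi\|^2\le\bar\beta^2. \tag{14}$$

For $\zeta=\phi^2p$,

$$\nabla_e\zeta=\phi_j^2(g_e-\epsilon_e)+2p_k\phi_j\nabla_e\phi+p_k(\nabla_e\phi)^2.$$

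Insert this in the second identity of (13) and take real parts. By Cauchy-Schwarz, (14) and $\sum_e(\nabla_e\phi)^2=1$,

$$E^2\le(\bar\beta+2\varrho)E+\max_e\operatorname{Re}(\bar\epsilon_ep_k).$$

Since $\epsilon_e=g_e+p_j-p_k$ and $\bar d\le\varrho/2$,

$$\operatorname{Re}(\bar\epsilon_ep_k)\le(\bar d+\varrho)|p_k|-|p_k|^2\le\frac{(\bar d+\varrho)^2}4\le\frac9{16}\varrho^2.$$

Thus $E(E-\bar\beta-2\varrho)\le\frac9{16}\varrho^2$, which forces

$$E\le\bar\beta+\tfrac94\varrho=\bar\beta\big(4.5\ln(n+1)+10\big).$$

Finally, (4), (14) and Cauchy-Schwarz give

$$\sum_j|s_j|\phi_j^2\le\sum_e\phi_j^2|g_e|\,|\epsilon_e|\le\bar\beta E\le\bar\beta^2\big(4.5\ln(n+1)+10\big).\qquad\square$$
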